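# Minimum-Backlog Control of Queueing Networks with Hidden Queues: Exact Optimality and the Minimax Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network controller often knows neither the dynamics of the network nor the contents of all its queues. Liu, Xie and Modiano showed that, when every queue is visible, one known stabilizing policy lets a learner come within a prescribed gap of the minimum average backlog. We remove both the gap and the visibility requirement. In our setting the controller may see as little as the total backlog, and it competes with all history-dependent policies that have the same observations. If the known policy empties the network at quadratic expected cost, our algorithm attains the optimal time-average backlog exactly, with no assumption on an optimal policy. If an optimal policy has busy periods with tail $O(e^{-\theta t})$, polynomial emptying cost suffices, and the regret with $A$ actions is $\tilde O(T^{\gamma})$, where $\gamma=1-\theta/(2\theta+\log A)$. We prove that this exponent is optimal for every $\theta>0$ and $A\ge2$. The regret falls to $\tilde O(\sqrt T)$ if the queues are visible or the dynamics are spatially homogeneous.

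## 1 Introduction

An overlay network sends packets across equipment that its operator does not manage. By counting injections and deliveries, the operator knows how many packets are in flight, but usually not where they are waiting. What it observes is therefore not a Markov chain, and good decisions may depend on the whole history.

Keeping such a network stable can be easy, since a fixed route or traffic split may suffice. Minimizing delay, or equivalently average backlog, is harder. The dynamics are unknown, the buffers are unbounded, and the state is hidden.

The RL-QN algorithm of Liu, Xie and Modiano [1] addresses the first two difficulties. It learns on states below a threshold $U$ and uses a known stabilizing policy elsewhere. Their main theorem [1, Theorem 2] bounds the limiting per-episode backlog by the optimum plus a term exponentially small in $U$. It requires full observation, Lyapunov conditions on both the known and the optimal policy, polynomial hitting times between states, and invariance of the optimal policy under small model errors. The corresponding bound for the time average is left as a conjecture. This paper strengthens that theorem and determines the price of hiding the state.

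### 1.1 Related Work

We first discuss unbounded state spaces under full observation. Adler and Subramanian [2] obtain $\tilde O(\sqrt T)$ Bayesian regret. They need a planning oracle, and they need the optimal policy of each candidate model to be geometrically ergodic in every other candidate model. Murthy et al. [3] analyze natural policy gradient under drift conditions. Lu and Chen [4] give minimax sample complexity for stability-constrained learning with bounded rewards and a simulator that can be started at any state.

Hidden queues have been studied for particular objectives and networks. Work on overlays such as [5] aims at throughput. The closest regret bound is due to Anselmi, Gaujal and Rebuffi [6]. It concerns admission control in a Jackson network of finite capacity, and its benchmark is the best policy that depends on the current number of jobs.

For general partially observed models, the average-reward bounds in [7, 8] assume finitely many hidden states and an identifiability condition. Optimistic maximum likelihood [9] is sample efficient in finite episodic models whose observations are sufficiently revealing. Without such a condition, a factor $A^n$ at horizon $n$ is familiar from both upper bounds [10] and combination-lock lower bounds [11]. Resetting a hidden system by a fixed strategy goes back to [12].

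To our knowledge, no earlier result attains the minimum average backlog with unbounded hidden queues and an arbitrary unknown kernel, or identifies the regret exponent of that problem.

### 1.2 Our Contributions

We keep the network model of [1] and allow partial observation.

- **Exact optimality (Theorem 1).** One known policy with quadratic emptying cost suffices for the expected time-average backlog to converge to the optimum. No counterpart of Assumptions 2, 3 or 4 of [1] is needed.
- **The minimax exponent (Theorems 2 and 3).** Under a geometric tail condition, which replaces Assumption 2 of [1], the minimax regret is $T^{1-\theta/(2\theta+\log A)}$ up to logarithmic factors. The exponent in the upper bound does not depend on the number of queues or on the observation map.
- **The source of the difficulty (Theorem 4).** An exponent above $1/2$ requires both hidden queues and dynamics that keep changing with the queue lengths.

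Falling back on a stabilizing policy is the idea of [1]. Our learning rule is optimistic maximum likelihood [9], analyzed with the coverability argument of [13] and the elliptical potential argument of [14]. The new ingredients are the reduction to penalized, time-limited busy periods, the proof that this reduction loses nothing in the limit, and the lower-bound network.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the guarantees, and Section 5 applies them to two networks from [1]. Complete proofs are in the appendices.

## 2 System Model

Time is slotted, and the network starts empty. It is described as follows.

- **State.** The backlog vector is $Q(t)\in\mathbb N^D$.
- **Actions.** The action set $\mathcal A$ has $A\ge2$ elements.
- **Dynamics.** The kernel $p(x'\mid x,a)$ is unknown. Each queue changes by at most $W$ per slot. Different states may have unrelated transition probabilities.
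- **Cost.** Slot $t$ costs $|Q(t)|=\sum_iQ_i(t)$.
- **Observation.** The controller sees $Y(t)=\psi(Q(t))$. The map $\psi$ is known, and $\psi(x)$ determines $|x|$.

The model of [1] is the case $\psi(x)=x$. At the other extreme, $\psi(x)=|x|$.

A *policy* chooses each action, possibly at random, from the observations and actions so far. The optimal average backlog, and the regret of a learning algorithm, are

$$\rho^*=\inf_{\pi}\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}|Q(t)|,\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t<T}|Q(t)|-T\rho^*.$$

The policies in the infimum may depend on $p$.

Let $\tau=\min\{t\ge1:Q(t)=0\}$. A *cycle* consists of an empty slot and the nonempty slots that follow it before the next empty slot. A *restarting* policy applies the same rule afresh in every cycle.

A kernel is *$B$-homogeneous* if the law of the increment depends only on the action and on $(\min\{x_i,B\})_{i\le D}$. Such a kernel is specified by a table of $d=A(B+1)^D(2W+1)^D$ numbers. All the examples in [1] are of this kind.

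Logarithms are natural unless a base is shown. The notation $\tilde O$ hides constants and powers of $\log T$ that depend only on the parameters of the model, the assumptions and the algorithm.

| Symbol | Meaning |
|---|---|
| $w=DW$ | bound on the one-slot change of the total backlog |
| $\mathcal S_n=\{0,\dots,Wn\}^D$ | contains all states reachable in $n$ slots |
| $\mathrm{TV}(P,P')$ | total variation distance |
| $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ | squared Hellinger distance, with $\mathrm{TV}\le H$ |

## 3 Our Approach

### 3.1 Overview

RL-QN truncates the state space and counts transitions. With hidden queues, transitions cannot be counted, and bounding the state does not bound the set of relevant histories. We truncate time instead. The learner controls at most the first $n$ slots of a cycle and then hands over to the known policy until the network is empty.

The learner does not estimate what happens after a handover. It charges itself a known upper bound on that cost. Each cycle thus becomes a bounded finite-horizon problem, even if the true cycle cost has infinite variance. The depth $n$ grows slowly with the number of cycles.

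### 3.2 Assumptions

**The known policy.** We ask for a first-moment bound.

**Assumption 1.** A policy $\pi_0$ and constants $K\ge1$ and $\kappa\ge2$ are known such that, when $\pi_0$ is started from any reachable state $x\ne0$,

$$\mathbb E_x\sum_{t<\tau}|Q(t)|\le K|x|^\kappa .$$

The proof in [1] also rests on a polynomial bound for the expected cost of an excursion under $\pi_0$ (Lemma 7 there). We assume such a bound directly, because the drift condition in Assumption 1 of [1] does not imply it. For example, consider the nearest-neighbor chain that moves up from $x\ge1$ with probability $\frac12-\frac3{8x}$ and down otherwise. The function $x^2$ has drift $-\frac12$, but the stationary probabilities are of order $x^{-3/2}$, so the mean backlog is infinite.

**The optimal policy.** The next assumption is not used in Theorem 1.

**Assumption 2.** There are $G,\theta>0$ such that, for every $\epsilon>0$, some restarting policy has average backlog at most $\rho^*+\epsilon$ and satisfies $\Pr(\tau>t)\le Ge^{-\theta t}$ for all $t\ge0$.

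**Verification.** Both assumptions can be checked by drift, using a standard argument in the spirit of Hajek [15].

**Lemma 1.** Let $\Pi$ consist of one stationary policy, or of all policies with access to the state. Let $0\le\Phi(x)\le v(1+|x|)$, let $\mathcal F$ be a finite set of states, and let $m,\epsilon,\delta>0$. Suppose that under every policy in $\Pi$:

1. $\Phi$ changes by at most $v$ per slot and has drift at most $-\epsilon$ outside $\mathcal F$;
2. $\Pr_x(\tau\le m)\ge\delta$ for $x\in\mathcal F$.

Then there are $G,\theta,K>0$ such that every policy in $\Pi$ satisfies $\Pr_0(\tau>t)\le Ge^{-\theta t}$ and the inequality of Assumption 1 with $\kappa=2$.

The proof is in Appendix A. For one stationary policy, condition 2 holds whenever the empty state is accessible from every state.

The proof in [1] uses its Assumption 2 for the untruncated system as well. The $\beta$-th root of the Lyapunov function in that assumption satisfies condition 1, by the computation in Lemma 10 of [1]. Hence that assumption implies our Assumption 2 when the optimal chain is irreducible.

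### 3.3 Algorithm

A *plan of depth $n$* is a deterministic rule for one cycle. Using the observations of that cycle, it chooses actions and a stopping time $\zeta$ with $1\le\zeta\le\min\{\tau,n\}$. If $Q(\zeta)\ne0$, then $\pi_0$ is started and runs until the network is empty. The *record* and the *charged cost* of the cycle are

$$\omega=(a_0,y_1,\dots,a_{\zeta-1},y_\zeta),\qquad c=\sum_{t<\zeta}|Q(t)|+K|Q(\zeta)|^\kappa .$$

Both $c$ and $\zeta$ are functions of $\omega$.

For a kernel $M$, let $\Lambda_M(\omega)$ be the probability of observing $y_1,\dots,y_\zeta$ when the fixed actions $a_0,\dots,a_{\zeta-1}$ are applied from the empty state. Let $P_M^\pi$ be the law of the record under plan $\pi$. Then $P_M^\pi(\omega)=\Lambda_M(\omega)$ if $\omega$ is consistent with $\pi$, and $P_M^\pi(\omega)=0$ otherwise.

Let $\mathcal P$ be the class of all kernels allowed in Section 2. If $p$ is known to be $B$-homogeneous, $\mathcal P$ may instead be the class of $B$-homogeneous kernels.

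**Algorithm 1.** The inputs are $\pi_0,K,\kappa,\mathcal P$ and depths $n_1\le n_2\le\cdots$. For each epoch $j=1,2,\dots$:

1. Set $J=2^j$ and $n=n_j$. Discard earlier data.
2. Let $\mathcal M$ consist of the restrictions to $\mathcal S_n\times\mathcal A$ of the kernels in $\mathcal P$ whose entries are multiples of $(2W+1)^{-D}J^{-3}$. Set $\beta=\log(J|\mathcal M|)$.
3. For each cycle $k=1,\dots,J$:
   - Form the confidence set
   $$\mathcal C_k=\Big\{M\in\mathcal M:\ \prod_{i<k}\Lambda_M(\omega_i)\ge e^{-\beta}\max_{M'\in\mathcal M}\prod_{i<k}\Lambda_{M'}(\omega_i)\Big\}.$$
   - Choose $M_k\in\mathcal C_k$ and a depth-$n$ plan $\pi_k$ that jointly minimize $\mathbb E_M^\pi[c]/\mathbb E_M^\pi[\zeta]$. Break ties in a fixed order.
   - Run $\pi_k$ for one cycle and store its record $\omega_k$.

## 4 Performance Analysis

Assumption 1 is in force throughout. In the true network, define

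$$\rho_n=\min_{\pi\text{ of depth }n}\frac{\mathbb E^\pi[c]}{\mathbb E^\pi[\zeta]},\qquad V(\pi)=\mathbb E^\pi[c-\rho_n\zeta]\ge0 .$$

The minimum is over finitely many plans. A randomized plan is a mixture of these, so it too has $V\ge0$.

The true cost of a cycle has mean at most $\mathbb E[c]$, and its length is at least $\zeta$. By the renewal reward theorem, repeating the best plan gives average backlog at most $\rho_n$. Hence

$$\rho^*\le\rho_{n+1}\le\rho_n\le\rho_1\le Kw^\kappa .$$

It follows that $|c-\rho_n\zeta|\le F:=wn^2+K(wn)^\kappa$ under every kernel.

### 4.1 Learning the Best Plan

We first compare the plans used in one epoch with the best plan of the same depth.

**Lemma 2.** There is an absolute constant $C_0$ such that, in an epoch with $J$ cycles and depth $n$,

$$\mathbb E\sum_{k=1}^JV(\pi_k)\le C_0Fn\Big(n+\sqrt{\beta\,\Gamma J\log(\Gamma J)}\Big).$$

Here one may take:

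- (a) $\Gamma=A^n$ in all cases;
- (b) $\Gamma=A|\mathcal S_n|$ if $\psi(x)=x$;
- (c) $\Gamma=(n+1)^d$ if $\mathcal P$ is the $B$-homogeneous class.

*Proof outline.* Optimism bounds $V(\pi_k)$ by the prediction error of $M_k$ on $\pi_k$. The likelihood test bounds the errors of $M_k$ on earlier plans. Passing from earlier plans to the current one costs a factor $\sqrt\Gamma$. The hidden kernel is never identified. The full proof is in Appendix B.

### 4.2 Gap to Optimum

We next bound the loss from the time limit and the handover charge.

**Lemma 3.**

- (a) If $\kappa=2$, then $\rho_n\to\rho^*$, and every policy satisfies $\liminf_T\frac1T\mathbb E\sum_{t<T}|Q(t)|\ge\rho^*$.
- (b) Under Assumption 2,
$$\rho_n-\rho^*\le Ge^{-\theta n}\Big(K(wn)^\kappa+\frac{\rho^*}{1-e^{-\theta}}\Big).$$

*Proof outline.* For (b), stop a near-optimal policy after $n$ slots. In (a), no tail bound is available. However, climbing through the backlog range $[\ell/2,\ell)$ costs order $\ell^2$, as does a handover at level $\ell$. Among many disjoint ranges, one accounts for a vanishing share of the total cost, and we hand over there. The full proof is in Appendix C.

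For a tuning parameter $\vartheta>0$, use the depths

$$n_j=\Big\lceil\frac{j\log2}{2\vartheta+\log A}\Big\rceil. \tag{1}$$

**Theorem 1.** Suppose Assumption 1 holds with $\kappa=2$. For every $\vartheta>0$, Algorithm 1 with depths (1) satisfies

$$\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}|Q(t)|=\rho^* .$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Algorithm 1 with depths (1) satisfies

$$\mathrm{Reg}(T)\le\tilde O\Big(T^{\,1-\frac{\min\{\theta,\vartheta\}}{2\vartheta+\log A}}\Big).$$

In particular, $\vartheta=\theta$ gives $\mathrm{Reg}(T)\le\tilde O(T^\gamma)$, where

$$\gamma=1-\frac{\theta}{2\theta+\log A}.$$

Both theorems are proved in Appendix D. They concern the time average, which is the criterion in the conjecture of [1], and they leave no residual gap. They apply to Algorithm 1, and we do not settle that conjecture for RL-QN itself.

### 4.3 A Matching Lower Bound

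**Theorem 3.** Fix $\theta>0$ and $A\ge2$. There are $D$, $\psi$, $\pi_0$ and $c_1,c_2>0$ with the following property. For every learning algorithm and all sufficiently large $T$, some network with $W=2$ satisfies Assumption 1 with $(K,\kappa)=(6,2)$, satisfies Assumption 2 with rate $\theta$ and $G=e^{5\theta}$, and has

$$\mathrm{Reg}(T)\ge c_1\,T^{\gamma}/(\log T)^{c_2}.$$

*Proof outline.* The network contains a lock that opens only for one sequence of about $n$ actions, and only after one sequence of random observations, which has probability about $e^{-\theta n}$. The optimal policy quits when the observations are wrong, so its cycles are short. A learner does not know which observations are right, and it pays for each failed attempt. It must either pay for about $e^{\theta n}A^n$ attempts or forgo about $Te^{-\theta n}$ in savings. These quantities balance at $T^\gamma$. The full proof is in Appendix E.

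### 4.4 Two Cases with Square-Root Regret

**Theorem 4.** Suppose Assumptions 1 and 2 hold. Suppose also that either $\psi(x)=x$, or $p$ is $B$-homogeneous and $\mathcal P$ is that class. Then Algorithm 1 with $n_j=j^2$ satisfies $\mathrm{Reg}(T)\le\tilde O(\sqrt T)$.

The proof is in Appendix D. These depths do not require knowledge of $\theta$. In the homogeneous case $\psi$ is arbitrary, and the power of $\log T$ grows with $d$.

The networks of Theorem 3 have the same $\rho^*$ whether or not their queues are visible. Hiding the queues therefore raises the regret polynomially without changing the benchmark.

### 4.5 Complexity Analysis

Up to time $T$, the numbers of models and of possible records are both at most $\exp((\log T)^{O(1)})$. For each model, the best plan solves a linear-fractional program on the tree of records. The algorithm thus runs in time quasi-polynomial in $T$ for fixed network parameters. Our results concern statistical cost, and we do not claim that the algorithm is practical for large networks.

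## 5 Examples

### 5.1 Server Allocation

In the server allocation problem of [1], queue $i$ has Bernoulli arrival rate $\lambda_i$ and service probability $p_i$. Suppose a probability vector $u$ is known with $u_ip_i\ge\lambda_i+\epsilon$ for all $i$, for a known $\epsilon>0$.

Let $\pi_0$ serve queue $i$ with probability $u_i$. This policy uses no observations. The drift of $\|x\|_2^2$ is at most $-2\epsilon|x|+D$, so Lemma 1 applies with $\Phi(x)=\|x\|_2$. Theorem 1 then gives exact optimality for every observation map allowed in Section 2.

### 5.2 Routing

In the routing problem of [1], packets arrive at rate $0.85$ and are sent to one of two queues. The service probabilities are $(0.9,0.1)$ if $Q_2\le5$ and $(0.1,0.9)$ otherwise. Suppose the router sees only $Q_1+Q_2$.

Under every policy, $Q_1+Q_2$ has drift at most $-0.05$ outside $\{Q_1=0,\ Q_2\le5\}$. From that set, the network empties within five slots with probability at least $(0.015)^5$. Lemma 1 therefore gives Assumption 1 with $\kappa=2$ and a geometric tail bound common to all policies.

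By Lemma 3(a), restarting policies approach $\rho^*$, so Assumption 2 holds. The kernel is $6$-homogeneous, and Theorem 4 gives $\tilde O(\sqrt T)$ regret against the best history-dependent router with the same observations.

## 6 Conclusion

A known policy that empties the network at quadratic cost is enough to learn the minimum average backlog, even when only the total backlog is visible. With geometric busy periods, the minimax regret exponent is $1-\theta/(2\theta+\log A)$. We have not determined the best trade-off when $\theta$ is unknown. Our analysis also leaves open hidden channel states that persist while the network is empty.

## Appendix A. Proof of Lemma 1

Define $(\mathcal Th)(x)=\sup_{\Pi}\mathbb E_x[h(Q(1))\mathbf 1\{Q(1)\ne0\}]$. This operator is monotone, subadditive and positively homogeneous, and $\mathcal T^t1(x)=\sup_\Pi\Pr_x(\tau>t)$.

Put $g=e^{\eta\Phi}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, a small $\eta>0$ gives $\mathcal Tg\le\lambda g+b\mathbf 1_{\mathcal F}$ for some $\lambda\in(0,1)$ and $b>0$.

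Take $m$ to be an integer and put $u=\sum_{i<m}\mathcal T^i1\in[1,m]$. Then

$$\mathcal Tu\le u-1+\mathcal T^m1\le u-\delta\mathbf 1_{\mathcal F}.$$

The function $h=g+(b/\delta)u$ satisfies $1\le h\le(1+bm/\delta)g$. Hence

$$\mathcal Th\le h-(1-\lambda)g\le e^{-\theta}h$$

for some $\theta>0$. It follows that

$$\Pr\nolimits_x(\tau>t)\le(1+bm/\delta)\,e^{\eta v(1+|x|)-\theta t}.$$

This gives the tail bound and $\mathbb E_x\tau^2=O(1+|x|^2)$. The cost before $\tau$ is at most $\tau(|x|+w\tau)$, so its mean is $O(|x|^2)$ for $x\ne0$. ∎

## Appendix B. Proof of Lemma 2

### B.1 Two potential inequalities

The first inequality is the coverability argument of [13].

**Lemma 4.** Let $d_k,e_k$ ($k\le J$) and $\mu$ be functions on a finite set, with $0\le d_k\le\mu$, $0\le e_k\le1$ and $\sum_\omega\mu(\omega)\le\Gamma'$. If $\sum_{i<k}\sum_\omega d_ie_k^2\le\beta'$ for all $k$, then

$$\sum_k\sum_\omega d_ke_k\le2\Gamma'+\sqrt{2\beta'\Gamma'J\log J}.$$

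*Proof.* Discard the points where $\mu=0$, and put $s_k=\sum_{i<k}d_i$. For each $\omega$, the values $d_k(\omega)$ with $s_k(\omega)<\mu(\omega)$ sum to at most $2\mu(\omega)$. These pairs $(k,\omega)$ contribute at most $2\Gamma'$.

By Cauchy–Schwarz, the remaining pairs contribute at most

$$\sqrt{J\beta'}\,\Big(\sum_{k,\omega:\,s_k\ge\mu}d_k^2/s_k\Big)^{1/2}.$$

For these pairs $d_k/s_k\le1$, so $d_k^2/s_k\le2\mu\log(s_{k+1}/s_k)$. The sum over $k$ telescopes to at most $2\mu\log J$. ∎

The second combines a barycentric spanner [16] with the elliptical potential [14].

**Lemma 5.** Let $\{\Delta_M\}$ be a finite family of functions from plans to $[-1,1]$ whose span has dimension at most $\Gamma$. If $\sum_{i<k}\Delta_{M_k}(\pi_i)^2\le\beta'$ for all $k\le J$, then

$$\sum_k|\Delta_{M_k}(\pi_k)|\le\sqrt{2(1+\beta')\Gamma J\log(1+\Gamma J)}.$$

*Proof.* Let the dimension be $r$. We may assume $r\ge1$. Choose $r$ members of the family whose determinant, in fixed coordinates, has the largest absolute value. Let $\phi(\pi)\in[-1,1]^r$ list their values at $\pi$. By Cramer's rule, $\Delta_{M_k}=\langle z_k,\phi\rangle$ with $z_k\in[-1,1]^r$.

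Put $\Sigma_k=I/r+\sum_{i<k}\phi(\pi_i)\phi(\pi_i)^\top$ and $x_k=\phi(\pi_k)^\top\Sigma_k^{-1}\phi(\pi_k)$. Then $z_k^\top\Sigma_kz_k\le1+\beta'$, so

$$\Delta_{M_k}(\pi_k)^2\le(1+\beta')\min\{1,x_k\}\le2(1+\beta')\log(1+x_k).$$

Since $\operatorname{tr}\Sigma_{J+1}\le1+rJ$, we have

$$\prod_k(1+x_k)=\frac{\det\Sigma_{J+1}}{\det\Sigma_1}\le(1+rJ)^r.$$

Summing over $k$ and applying Cauchy–Schwarz finishes the proof. ∎

### B.2 Discretization

In each row of $p$, round the probabilities of nonzero increments down to the grid, and give the remaining mass to the zero increment. This preserves homogeneity. It yields a model $M^\circ\in\mathcal M$ whose rows are within $J^{-3}$ of those of $p$ in total variation.

By coupling, replacing $p$ with $M^\circ$ changes the law of one record by at most $n/J^3$ in total variation. It changes the joint law of all records of the epoch by at most $n/J^2$.

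The sum $\sum_kV(\pi_k)$ is a function of the records with values in $[0,JF]$. At an additive cost of $Fn/J$, we may therefore assume that the records are generated by $M^\circ$. The quantities $V$ and $\rho_n$ keep their original meaning.

Write $V_M(\pi)=\mathbb E_M^\pi[c-\rho_n\zeta]$. Then $|V-V_{M^\circ}|\le\epsilon:=2Fn/J^3$.

### B.3 Confidence sets and optimism

Let $H_i(M)=H(P_{M^\circ}^{\pi_i},P_M^{\pi_i})$ and $X_i(M)=\Lambda_M(\omega_i)/\Lambda_{M^\circ}(\omega_i)$. Given the earlier records, $X_i(M)$ has mean at most $1$, and $\sqrt{X_i(M)}$ has mean $1-H_i(M)^2/2$. Therefore both

$$\prod_{i<k}X_i(M)\qquad\text{and}\qquad\prod_{i<k}\sqrt{X_i(M)}\,e^{H_i(M)^2/2}$$

are nonnegative supermartingales started at $1$. By the maximal inequality and a union bound, with probability at least $1-2/J$ both stay below $e^\beta$ for all $M$ and $k$. The complementary event contributes at most $2F$ to the expectation, so we work on this event.

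The bound on the first product gives $M^\circ\in\mathcal C_k$. Every $M\in\mathcal C_k$ has $\prod_{i<k}X_i(M)\ge e^{-\beta}$, so the bound on the second product gives

$$\sum_{i<k}H_i(M_k)^2\le3\beta. \tag{2}$$

Let $\bar\pi$ attain $\rho_n$, so that $V_{M^\circ}(\bar\pi)\le\epsilon$. By the choice of $(M_k,\pi_k)$,

$$\frac{V_{M_k}(\pi_k)}{\mathbb E_{M_k}^{\pi_k}[\zeta]}\le\frac{V_{M^\circ}(\bar\pi)}{\mathbb E_{M^\circ}^{\bar\pi}[\zeta]}\le\epsilon.$$

Thus $V_{M_k}(\pi_k)\le n\epsilon$. Writing $\mathrm{TV}_k=\mathrm{TV}(P_{M^\circ}^{\pi_k},P_{M_k}^{\pi_k})$, we obtain

$$V(\pi_k)-(n+1)\epsilon\ \le\ V_{M^\circ}(\pi_k)-V_{M_k}(\pi_k)\ \le\ 2F\,\mathrm{TV}_k. \tag{3}$$

The additive errors so far total $O(Fn^2)$ over the epoch. It remains to sum the middle or right-hand side of (3).

### B.4 The three cases

**Case (a).** On records with $\Lambda_{M^\circ}>0$, put

$$d_k=P_{M^\circ}^{\pi_k},\qquad \mu=\Lambda_{M^\circ},\qquad e_k=\Big(1-\sqrt{\Lambda_{M_k}/\Lambda_{M^\circ}}\Big)_+ .$$

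Then $d_k\le\mu$, and

$$\mathrm{TV}_k=\sum_\omega d_k\,(1-\Lambda_{M_k}/\Lambda_{M^\circ})_+\le2\sum_\omega d_ke_k,\qquad\sum_\omega d_ie_k^2\le H_i(M_k)^2.$$

For each fixed action sequence, $\mu$ sums to at most $1$ over the observation sequences. Hence $\sum_\omega\mu\le\sum_{t=1}^nA^t\le2A^n$. Lemma 4 and (2) give

$$\sum_k\mathrm{TV}_k\le8A^n+2\sqrt{12\beta A^nJ\log J}.$$

If $A^n\le J$, the first term is at most $8\sqrt{A^nJ}$. Otherwise use $\sum_k\mathrm{TV}_k\le J\le\sqrt{A^nJ}$.

**Case (b).** For $t<n$, define

$$\Delta_M^t(\pi)=\mathbb E_{M^\circ}^\pi\Big[\mathbf 1\{\zeta>t\}\,\mathrm{TV}\big(M^\circ(\cdot\mid Q(t),a_t),\,M(\cdot\mid Q(t),a_t)\big)\Big].$$

Coupling slot by slot gives $\mathrm{TV}_k\le\sum_{t<n}\Delta_{M_k}^t(\pi_k)$. For fixed $t$, each $\Delta_M^t$ is a linear combination of the $A|\mathcal S_n|$ functions

$$\pi\mapsto P_{M^\circ}^\pi(\zeta>t,\ Q(t)=x,\ a_t=a).$$

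Write $P=P_{M^\circ}^\pi$ and $P'=P_M^\pi$. For a history $u$ ending in $(x,a)$ and a next state $y$,

$$P(u)\big[M^\circ(y\mid x,a)-M(y\mid x,a)\big]=\big[P(u,y)-P'(u,y)\big]+\big[P'(u)-P(u)\big]M(y\mid x,a).$$

Summing absolute values gives $\Delta_M^t(\pi)\le2\,\mathrm{TV}(P,P')\le2H(P,P')$. By (2), Lemma 5 applies for each $t$ with $\beta'=12\beta$. Summing over $t<n$ gives the claim.

**Case (c).** Put $\Delta_M=(V_{M^\circ}-V_M)/(2F)$. Then $|\Delta_M|\le1$ and $|\Delta_M(\pi_i)|\le H_i(M)$.

The probability of a hidden path of at most $n$ steps is a product of at most $n$ entries of the table defining $M$. Summing over paths shows that $V_M(\pi)$ is a polynomial of degree at most $n$ in these $d$ entries, with coefficients that do not depend on $M$. There are at most $(n+1)^d$ monomials, including the constant one. The functions $\Delta_M$ therefore span a space of at most that dimension, and Lemma 5 applies with $\beta'=3\beta$. ∎

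## Appendix C. Proof of Lemma 3

### C.1 Part (a)

Let $\rho=\lim_n\rho_n\ge\rho^*$. It suffices to show that every policy has $\liminf_T\frac1T\mathbb E\sum_{t<T}|Q(t)|\ge\rho$. Fix a policy and put $Z_t=\sum_{s<t}(|Q(s)|-\rho)$.

Let $\xi$ be a stopping time of the observed history with $1\le\xi\le n$. Split $[0,\xi)$ at the visits to the empty state. Given its past, each piece follows a randomized plan of depth $n$, so $c-\rho\zeta$ has nonnegative conditional mean. Only the last piece can carry a handover charge. Summing over the at most $n$ pieces gives

$$\mathbb EZ_\xi+K\,\mathbb E|Q(\xi)|^2\ge0. \tag{4}$$

Suppose, for a contradiction, that $\mathbb EZ_T\le-\delta T$ for some $\delta>0$ and arbitrarily large $T$.

**Choosing a horizon.** Let $n$ be the last $t<T$ with $\mathbb E|Q(t)|\le\rho$. It exists because $Q(0)=0$. Then $\mathbb EZ_n\le-\delta T+\rho$. Since $Z_n\ge-\rho n$, the index $n$ tends to infinity with $T$. So there are arbitrarily large $n$ with

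$$\mathbb EZ_n\le-\delta n+\rho,\qquad\mathbb E|Q(n)|\le\rho,\qquad\mathbb E\sum_{t<n}|Q(t)|\le\rho n .$$

**Choosing a level.** For a power of two $\ell\ge4w$, let $E_\ell=\{\max_{t\le n}|Q(t)|\ge\ell\}$. The backlog rises by at most $w$ per slot. On $E_\ell$ it therefore lies in $[\ell/2,\ell)$ during at least $\ell/(2w)-1\ge\ell/(4w)$ slots before $n$. These ranges are disjoint, so

$$\sum_\ell\ell^2\Pr(E_\ell)\le8w\rho n .$$

The interval $[n^{2/3},n^{3/4}]$ contains order $\log n$ powers of two. One of them satisfies $\ell^2\Pr(E_\ell)=O(n/\log n)$, and hence also $\Pr(E_\ell)=o(1)$.

**Stopping.** Let $\xi$ be the smaller of $n$ and the first time at which $|Q(t)|\ge\ell$. On $E_\ell$ we have $|Q(\xi)|\le2\ell$. Off $E_\ell$ we have $\xi=n$ and $|Q(n)|<\ell$. Thus

$$\mathbb E|Q(\xi)|^2\le4\ell^2\Pr(E_\ell)+\ell\rho=o(n),$$

$$\mathbb EZ_\xi\le\mathbb EZ_n+\rho n\Pr(E_\ell)\le-\delta n+o(n).$$

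These two bounds contradict (4). ∎

### C.2 Part (b)

Take a policy from Assumption 2, with average backlog $\rho'\le\rho^*+\epsilon$. The renewal reward theorem gives $\mathbb E\sum_{t<\tau}|Q(t)|=\rho'\,\mathbb E\tau$. Stopping this policy at $\zeta=\min\{\tau,n\}$ defines a randomized plan, for which

$$(\rho_n-\rho')\,\mathbb E\zeta\le\mathbb E[c-\rho'\zeta]\le K(wn)^\kappa\Pr(\tau>n)+\rho'\,\mathbb E(\tau-n)_+ .$$

Now use $\mathbb E\zeta\ge1$, the tail bound, and $\mathbb E(\tau-n)_+\le Ge^{-\theta n}/(1-e^{-\theta})$. Letting $\epsilon\to0$ proves the claim. ∎

## Appendix D. Proofs of Theorems 1, 2 and 4

Number the cycles consecutively across epochs. Let $n(k)$, $c_k$ and $\zeta_k$ be the depth, charged cost and stopping time of cycle $k$. Let $V_k\ge0$ be the value of $V$ for its plan.

Let $N\le T$ be the number of cycles that begin before slot $T$. The event $\{N\ge k\}$ is determined when cycle $k$ begins. Assumption 1, applied conditionally on the state at each handover, gives

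$$\mathbb E\sum_{t<T}|Q(t)|\le\mathbb E\sum_{k\le N}c_k=\mathbb E\sum_{k\le N}\big(V_k+\rho_{n(k)}\zeta_k\big).$$

All but the last of these cycles end before slot $T$, so $\sum_{k\le N}\zeta_k\le T+n(T)$. Therefore

$$\mathrm{Reg}(T)\le\mathbb E\sum_{k\le T}V_k+\mathbb E\sum_{k\le N}(\rho_{n(k)}-\rho^*)\zeta_k+\rho^*n(T). \tag{5}$$

Only epochs $j\le\log_2(T+1)$ appear in (5). For both choices of depths, $n$, $F$ and $|\mathcal S_n|$ are bounded by polynomials in $j$. So is $\beta$, because

$$\log|\mathcal M|\le A|\mathcal S_n|(2W+1)^D\log\big(1+(2W+1)^DJ^3\big).$$

The last term of (5) is $\tilde O(1)$.

With depths (1), we have $\sqrt{A^nJ}\le\sqrt A\,J^{1-\vartheta/(2\vartheta+\log A)}$. Summing Lemma 2(a) over the epochs gives

$$\mathbb E\sum_{k\le T}V_k=\tilde O\big(T^{1-\vartheta/(2\vartheta+\log A)}\big). \tag{6}$$

**Theorem 1.** Fix $\epsilon>0$. By Lemma 3(a), $\rho_{n(k)}-\rho^*\le\epsilon$ for all but finitely many $k$. The second term of (5) is thus at most $\epsilon(T+n(T))+O(1)$. With (6), this gives $\limsup_T\mathrm{Reg}(T)/T\le0$. Lemma 3(a) also gives $\liminf_T\mathrm{Reg}(T)/T\ge0$. ∎

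**Theorem 2.** By Lemma 3(b), epoch $j$ contributes $O(2^jn_j^{\kappa+1}e^{-\theta n_j})$ to the second term of (5). These contributions sum to $\tilde O(1+T^{1-\theta/(2\vartheta+\log A)})$. Adding (6) proves the theorem. ∎

**Theorem 4.** In Lemma 2(b) and (c), $\Gamma$ is bounded by a polynomial in $j$. The first term of (5) is therefore $\tilde O(\sqrt T)$. The second is at most a constant times $\sum_j2^jj^{2\kappa+2}e^{-\theta j^2}$, which is finite. ∎

## Appendix E. Proof of Theorem 3

### E.1 The network

Let $m=\lceil e^{4\theta}\rceil$, let $L\ge4$ be an integer, and put $b=\lceil2\theta L/\log m\rceil$. Then

$$b\le\lceil L/2\rceil,\qquad e^{2\theta L}\le m^b\le me^{2\theta L}.$$

The *checkpoints* are the powers of two $\ell$ with $2\le\ell<L$. For a checkpoint $\ell$, write $\ell'=\min\{2\ell,L\}$. There are at most $\log_2L$ checkpoints, and the last is at least $b$.

A nonempty state has four components:

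- a *level* $\ell\ge1$;
- a *phase*, which is up, down, slow or fast;
- a *symbol* in $\{1,\dots,m\}$;
- a *flag*, which is intact or broken.

We realize this state with $D=8m+1$ queues. One queue holds $\ell-1$ packets. One more packet sits in the queue indexed by the phase, symbol and flag. The total backlog is thus $\ell$. Other backlog vectors will be unreachable, and their transitions are arbitrary.

The map $\psi$ reports the first queue and, for each phase and symbol, the sum of the two corresponding queues. Only the flag is hidden.

Fix an action $a^\circ$. The level and phase evolve as follows, with probabilities $\lambda$ and $r_\ell$ chosen in E.2.

1. The empty state moves to $(1,\text{up})$ with probability $\lambda$. Otherwise it stays empty.
2. At $(\ell,\text{up})$ with $\ell$ a checkpoint, action $a^\circ$ leads to $(\ell,\text{slow})$. Any other action *advances* to $(\ell+1,\text{up})$ with probability $r_\ell$, and otherwise leads to $(\ell,\text{fast})$.
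3. Any other $(\ell,\text{up})$ moves to $(\ell+1,\text{up})$ if $\ell<L$, and to $(L,\text{down})$ if $\ell=L$. For $\ell\ge3$, $(\ell,\text{down})$ moves to $(\ell-1,\text{down})$. The level–phase pairs covered by this rule are the *key positions*. Their number is $\nu\ge2L-2-\log_2L$.
4. At $(2,\text{down})$, action $a^\circ$ leads to $(1,\text{slow})$. Any other action is a *guess*. If the flag is intact, the guess *wins* and the network empties. Otherwise it *loses* and the state becomes $(2,\text{slow})$.
5. The level falls by one per slot in the slow phase, and by two per slot in the fast phase, until the network is empty.

The network has a *secret* $(o,s)\in\{1,\dots,m\}^b\times\mathcal A^\nu$. On entering $(\ell,\text{up})$ with $\ell\le b$, the symbol is drawn uniformly at random. In all other states it equals $1$.

The flag starts each cycle intact. It breaks, for the rest of the cycle, if a drawn symbol differs from $o_\ell$, or if the action at a key position differs from the corresponding entry of $s$.

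These rules define a time-invariant kernel with $W=2$. Every cycle has at most $2L+2$ slots.

### E.2 The optimal average backlog

Call $|Q(t)|-\frac12$ the *adjusted cost* of slot $t$. The relevant totals are:

| Segment | Adjusted cost |
|---|---|
| slow phase from level $\ell$ | $\ell^2/2$ |
| fast phase from an even level $\ell$ | $(\ell^2+\ell)/4$ |
| up phase through levels $\ell+1,\dots,\ell'$ | $(\ell'^2-\ell^2)/2$ |
| from $(L,\text{down})$ to empty, without a guess | $L^2/2$ |

Relative to not guessing, a win saves $\frac12$ and a loss adds $\frac32$.

Define $r_\ell$ by

$$r_\ell\Big(\ell'^2-\frac{\ell^2}2\Big)+(1-r_\ell)\frac{\ell^2+\ell}4=\frac{\ell^2}2 .$$

Since $\ell<\ell'\le2\ell$, we have $1>r_\ell\ge\frac{\ell-1}{13\ell-1}\ge\frac1{25}$.

Set aside the effect of a guess. By backward induction, the expected adjusted cost remaining after the slot at checkpoint $\ell$ is $\ell^2/2$, whatever the actions. The expected adjusted cost from $(1,\text{up})$ is therefore $\frac12+\frac32+2=4$.

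Put

$$q=m^{-b}\prod_\ell r_\ell\ \ge\ \frac{e^{-2\theta L}}{mL^5},\qquad\lambda=\frac1{8-q}.$$

Then $-\frac12+4\lambda=\lambda q/2$. Under any policy, the expected adjusted cost of a cycle, given the past, is

$$\tfrac12\big(\lambda q-\Pr(\text{win})\big)+\tfrac32\Pr(\text{loss}). \tag{7}$$

A win requires an arrival, $b$ matching symbols, and an advance at every checkpoint. Hence $\Pr(\text{win})\le\lambda q$, and (7) is nonnegative. This remains true for policies that see the flag.

Let $\pi^*$ play $s$ at the key positions and guess at $(2,\text{down})$. At a checkpoint, let it play $a^\circ$ exactly when some symbol drawn in the current cycle has differed from $o$. This policy wins with probability $\lambda q$. It never loses, because all $b$ symbols have been seen by the last checkpoint. Thus (7) vanishes under $\pi^*$. Since cycle lengths are bounded, $\rho^*=\frac12$ and $\pi^*$ is optimal.

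### E.3 The assumptions

Let $\pi_0$ always play $a^\circ$. From level $\ell$, it never exceeds level $2\ell$ and visits each level at most twice. Its emptying cost is at most $2\ell(2\ell+1)\le6\ell^2$, which gives Assumption 1.

Under $\pi^*$, the probability of advancing at checkpoint $\ell$ is at most

$$m^{-\min\{\ell,b\}}\le e^{-2\theta\ell'}.$$

If there is no advance, then $\tau\le5$. If the last advance is at $\ell$, then $\tau\le2\ell'+1$. For an integer $t\ge5$, the event $\tau>t$ therefore requires an advance at the first checkpoint with $2\ell'\ge t$. This has probability at most $e^{-\theta t}$, so Assumption 2 holds with $G=e^{5\theta}$.

### E.4 The regret

There are $S=m^bA^\nu$ secrets. Each guess *tests* exactly one of them, namely the symbols drawn and the actions played at the key positions in that cycle. The guess wins exactly when it tests the true secret.

Run the learner in a fictitious network in which every guess loses. The observations in this run do not depend on the secret. Its first $g=\lfloor S/2\rfloor$ guesses test at most $S/2$ secrets. Hence some secret is tested by these guesses with probability at most $\frac12$. Choose that secret.

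With shared randomness, the real and fictitious runs agree until the first win. Put $J=\lfloor T/(2L+2)\rfloor$, and let $k^*$ be the smaller of $J$ and the index of the first winning cycle. With probability at least $\frac12$, either $k^*=J$ or at least $g$ losses occur in the first $k^*$ cycles.

The first $J$ cycles all begin before slot $T$. Completing the cycle in progress at time $T$ adds at most $L(2L+2)$ to the adjusted cost. Since (7) is nonnegative, we may discard the cycles after $k^*$. The first $k^*$ cycles contain at most one win. Summing (7) over them gives

$$
\begin{aligned}
\mathrm{Reg}(T)&\ge\frac{\lambda q}2\,\mathbb Ek^*+\frac32\,\mathbb E[\text{number of losses in the first }k^*\text{ cycles}]-\frac12-L(2L+2)\\
&\ge\frac14\min\Big\{\frac{qJ}8,\ g\Big\}-\frac12-L(2L+2).
\end{aligned}
$$

Finally, take $L=\lceil\log T/(4\theta+2\log A)\rceil$. For large $T$, up to positive factors depending only on $\theta$ and $A$,

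$$qJ\gtrsim\frac{Te^{-2\theta L}}{L^6}\gtrsim\frac{T^\gamma}{L^6},\qquad g\gtrsim\frac{e^{2\theta L}A^{2L}}{L^{\log_2A}}\gtrsim\frac{T^\gamma}{L^{\log_2A}} .$$

The theorem follows with $c_2=\max\{6,\log_2A\}$. ∎
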